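# Sharp Asymptotic Complexity of Second- and Higher-Order Parabolic Target-Following Methods for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's greedy parabolic target-following methods solve a linear program with $n$ variables and $m$ equations in $O(\sqrt n\,L)$ steps from any strictly feasible pair. The logarithmic factor $L$ accounts for the accuracy and for the centrality of the starting point. We show that for his second-order method the coefficient of $L$ can be reduced to $n^{1/3}$, at the price of an additive term depending only on the dimensions, and that it cannot be reduced further.

More generally, at a fixed proximity level, the Taylor predictor of order $p\ge2$ needs $O(n^{1/(p+1)}L)+(pn)^{O(m)}$ steps on every strictly feasible problem.

The lower bound covers every method whose search curves are polynomials of degree at most $p$ staying below a fixed level of the functional proximity measure, provided that within each step the target is affine in the step parameter. The directions and the sequence of targets are arbitrary. For large $n$ and every $L\ge 2\ln(30(n+1))$, such a method needs $\Omega(n^{1/(p+1)}L/\ln(p+1))$ steps on a non-degenerate problem with one equation, started at a suitable badly centered point. On this problem, for fixed $p$, the upper bound holds without the additive term.

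## 1 Introduction

**Motivation.** The parabolic target space was introduced by Nesterov [13] to run primal-dual interior-point methods from any strictly feasible pair $(x^0,s^0)$, with no preliminary centering. The greedy methods of [5, 14] reach the duality gap $\epsilon$ in $O(\sqrt n\,L)$ steps, where

$$L=\ln\frac{(\langle s^0,x^0\rangle+\sigma)^2}{(n+1)\,\sigma\,\epsilon},\qquad \sigma=\min_i x^0_is^0_i. \tag{1.1}$$

The approach has since been extended to monotone complementarity problems [6] and to symmetric cones [7].

In [14], Nesterov replaced the straight predictor by a quadratic curve. This gives local cubic convergence, and in his experiments it reduces the number of iterations by a factor of about $1.5$. The global analysis shows no such gain. The guaranteed progress per step is about $0.52/\sqrt n$ for the second-order method and $2/(3\sqrt n)$ for the first-order one. We ask how much curved prediction can improve the global bound.

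Our answer, for a fixed proximity level, has three parts.

- For large $n$ and $L\ge2\ln(30(n+1))$, predictors of degree $p$ can need $\Omega(n^{1/(p+1)}L/\ln(p+1))$ steps (Theorem 1). This holds for all directions and target strategies, as long as the search curves stay in the neighborhood and the target is affine in the step parameter.
- The greedy method with the Taylor predictor of order $p\ge2$ always stops after $O(n^{1/(p+1)}L)+(pn)^{O(m)}$ steps (Theorem 2). No non-degeneracy is assumed. For $p=2$, this is the second-order method of [14].
- On our hard example, for fixed $p$, the additive term is absent (Theorem 3). There the second-order method makes $\Theta(n^{1/3}L)$ steps, while the first-order method makes $\Theta(n^{1/2}L)$.

Thus, for fixed $p$ and large $n$, the worst-case number of steps per unit of $L$ has the exact order $n^{1/(p+1)}$ as $L\to\infty$. The additive term is exponential in $m$, so for general problems Theorem 2 improves on [14] only when $L$ is large. We do not claim that this term can be removed.

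The classical lower bounds [1, 4, 17] concern straight steps near the central path. That path can always be traced in a number of steps bounded by a function of $n$ [2]. Theorem 1 shows that no such bound exists for the methods considered here, whatever their order. Taylor predictors go back at least to [11]. They have been used to bring the complexity of wide-neighborhood methods close to $O(\sqrt n\,L)$ [8]. We know of no earlier lower bound for curved predictors in the parabolic target space.

Our example rests on a square-root singularity. Such singularities are familiar at the end of the central path of a degenerate complementarity problem. They obstruct superlinear convergence [12] and can be removed by reparametrization [16]; see [10] for the semidefinite case. Here the singularity occurs at the beginning of the path of a non-degenerate linear program, and the proximity measure forces the method to reproduce it with relative accuracy $O(1/n)$. For the upper bound, we borrow the idea of algebraic counting along the path from [3], and that of splitting a semi-algebraic curve by the size of its derivatives from [18].

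**Contents.** Section 2 describes the methods. Section 3 proves the lower bound. In Section 4, we show that the logarithmic derivatives of the greedy path are bounded outside a set of bounded length. Section 5 turns this into an estimate for the predictor step, and Section 6 derives the complexity bounds. Section 7 treats finite termination and explains why the assumption on the target is needed.

**Notations.** Put $\nu=n+1$. Products, quotients and inequalities of vectors are component-wise, $\mathbf 1$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. We write $\omega_*(\zeta)=-\zeta-\ln(1-\zeta)$.

## 2 Predictor-corrector scheme of order $p$

Let $n\ge2$, and let $A\in\mathbb R^{m\times n}$ have rank $m\ge1$. Consider the problems

$$\min\{\langle c,x\rangle:\ Ax=b,\ x\ge0\},\qquad \max\{\langle b,y\rangle:\ s+A^Ty=c,\ s\ge0\}. \tag{2.1}$$

Assume that the set $\mathcal F_0$ of feasible points $u=(x,s,y)$ with $x,s>0$ is nonempty. Then $u\mapsto xs$ is a bijection of $\mathcal F_0$ onto $\mathbb R^n_{++}$ [15], and its inverse is analytic by the implicit function theorem. Any two points of $\mathcal F_0$ satisfy $\langle x-x',s-s'\rangle=0$.

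A *target* is a point $w=(v_0,v)\in\mathbb R\times\mathbb R^n$ with $v_0>\|v\|^2$. For $z=(u,w)$, define

$$\rho(w)=\frac{v_0-\|v\|^2}{\nu},\qquad r_0(z)=v_0-\langle s,x\rangle,\qquad r_i(z)=x_is_i-v_i^2,\quad 1\le i\le n. \tag{2.2}$$

The mean of the $\nu$ residuals $r_i$ equals $\rho$. For $r(z)>0$, the *functional proximity measure* is

$$\Psi(z)=-\sum_{i=0}^n\ln\frac{r_i}{\rho}=\sum_{i=0}^n\Big(\frac{r_i}\rho-1-\ln\frac{r_i}\rho\Big). \tag{2.3}$$

It vanishes exactly at the point $u(w)\in\mathcal F_0$ defined by

$$x(w)s(w)=v^2+\rho(w)\mathbf 1. \tag{2.4}$$

A starting point $u^0$ equals $u(w^0)$ for the target

$$w^0=(\bar v_0,\bar v),\qquad \bar v_0=\langle s^0,x^0\rangle+\sigma,\qquad \bar v=\sqrt{x^0s^0-\sigma\mathbf 1}. \tag{2.5}$$

Progress is measured by $\mu^*(w)=v_0^2/(v_0-\|v\|^2)\ge v_0$. Note that $\rho(w^0)=\sigma$ and $L=\ln(\mu^*(w^0)/\epsilon)$. We always assume $L>0$.

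For $d\in\mathbb R^n$, let $\Delta(d)$ be the solution of the system

$$s\Delta^x+x\Delta^s=d,\qquad A\Delta^x=0,\qquad \Delta^s+A^T\Delta^y=0. \tag{2.6}$$

Put $q=v^2-\frac{\|v\|^2}{\nu}\mathbf 1$, and let $T_k$ be the coefficient of $\alpha^k$ in $T(\alpha)=(1-\alpha)(xs-\alpha q)$. Thus $T_1=-xs-q$, $T_2=q$, and $T_k=0$ for $k\ge3$. The *predictor of order $p$* is the curve

$$z(\alpha)=\Big(u+\sum_{k=1}^p\alpha^k\Delta_k,\ (1-\alpha)w\Big),\qquad \Delta_k=\Delta\Big(T_k-\sum_{j=1}^{k-1}\Delta^x_j\Delta^s_{k-j}\Big). \tag{2.7}$$

All $p$ directions are computed with one matrix factorization. The acceptance test uses the quantity

$$\delta(z)=\sum_{i=0}^n\frac{(r_i-\rho)^2}{r_i\rho}\Big/\Big[\sum_{i=0}^n\frac{(r_i-\rho)^2}{r_i^2}\Big]^{1/2},$$

with $\delta(z)=0$ if $r=\rho\mathbf 1$.

> **Method $\mathcal M_p$**
>
> **Initialization.** Take $R\in(0,1)$, $A_\psi=\omega_*(R)$, $\beta=\frac R{2+R}$, and $z=(u^0,w^0)$.
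>
> **Iteration (while $v_0>\epsilon$).**
>
> **a)** If $\delta(z)\le\beta$, make a *predictor step*: move to $z(\alpha)$, where $\alpha\in(0,1)$ is the smallest root of $\Psi(z(\alpha))=A_\psi$. If there is no root, then $\alpha=1$ gives an optimal solution, and the method stops.
>
> **b)** Otherwise, make a *corrector step*: keep $w$ and minimize $\Psi$ along the direction $\Delta(v^2+\rho\mathbf 1-xs)$.

The methods $\mathcal M_1$ and $\mathcal M_2$ are ACPTFM and PTFM2 of [14], where the choice of the root is left open. Our upper bounds hold for any choice. The lower bound needs the search curve to stay in the neighborhood up to the accepted point, which the smallest root guarantees.

We use two known inequalities ([14, (4.3)] and [6, Lemma 4.3]):

$$\delta(z)\le\beta\quad\Longrightarrow\quad\|r-\rho\mathbf 1\|\le\tfrac R2\,\rho, \tag{2.8}$$

$$\|r/\rho-\mathbf 1\|<1\quad\Longrightarrow\quad\Psi(z)\le\omega_*(\|r/\rho-\mathbf 1\|). \tag{2.9}$$

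The number of consecutive corrector steps is bounded by a function of $R$ ([5]; see also [6, Lemma 4.2]). Therefore we count only predictor steps.

## 3 Lower complexity bound

Consider the problem

$$\min\{x_1:\ x_1-x_2-\dots-x_n=1,\ x\ge0\}. \tag{3.1}$$

Denote $\xi=x_2+\dots+x_n$. At a feasible point, $x_1=1+\xi$, $s_1=1-y$, and $s_j=y$ for $j\ge2$. The duality gap is $g=1+\xi-y$. The unique solution $x^*=(1,0,\dots,0)$, $s^*=(0,1,\dots,1)$ is non-degenerate.

For $a\in(0,\frac12]$, take the starting point

$$y=a,\qquad x_1=1+a,\qquad x_j=\frac a{n-1},\quad j\ge2. \tag{3.2}$$

At this point $g=1$, $x_1s_1=1-a^2$, and all other products equal $\sigma=a^2/(n-1)$.

**Definition 1.** Let $p\ge1$ be an integer and $K\ge1$. A *$(p,K)$-trajectory* is a continuous curve $z=(u,w)$, all of whose points satisfy

$$u\in\mathcal F_0,\qquad 0<r(z)\le K\rho(w)\mathbf 1, \tag{3.3}$$

and which consists of finitely many pieces of two kinds. On a *predictor piece*, $u$ is a polynomial of degree at most $p$ in a parameter $\alpha$, and $w$ is affine in $\alpha$. On a *corrector piece*, $w$ is constant.

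The pieces may be chosen with full knowledge of the solution, and the target may move in any direction.

Since $\zeta-1-\ln\zeta\ge\max\{0,\frac\zeta2-1\}$, formula (2.3) shows that $\Psi(z)\le A_\psi$ implies (3.3) with $K=2A_\psi+2$. A corrector step stays in this level set, because $\Psi$ is convex in $u$. Hence $\mathcal M_p$ generates a $(p,2A_\psi+2)$-trajectory.

Throughout this section, assume $\gamma:=K/\nu\le\frac1{16}$, and put

$$\theta=x_1-s_1=\xi+y,\qquad \ell_\pm=1+v_0\pm2|v_1|,\qquad f=\sqrt{\ell_-\ell_+}.$$

The function $\theta$ is linear in $u$, whereas $f$ depends only on the target. We show first that they nearly coincide.

**Lemma 1.** *Let $z$ satisfy (3.3) and $\theta\le\sqrt\gamma$. Then $v_1\ne0$, and*

$$|\ell_+-4|\le3\sqrt\gamma,\qquad 2\ell_-\le\theta^2\le5\ell_-,\qquad |f-\theta|\le3\gamma f. \tag{3.4}$$

**Proof:** The residuals sum to $\nu\rho$. Therefore

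$$\xi y=\sum_{j\ge2}x_js_j\ \ge\ \nu\rho-r_0-r_1\ \ge\ (\nu-2K)\rho\ \ge\ \tfrac12\nu\rho. \tag{3.5}$$

Since $\theta^2\ge4\xi y$, we get $r_0,r_1\le K\rho\le\frac12\gamma\theta^2\le\frac1{512}$. Moreover, $|g-1|\le\theta\le\frac14$ and $v_1^2=x_1s_1-r_1\ge\frac34-\frac1{512}$. In particular, $v_1\neq0$ and $\ell_+>3$.

We have $x_1+s_1=1+g$, so that $\theta^2=(1+g)^2-4x_1s_1$. Also $\ell_-\ell_+=(1+g+r_0)^2-4(x_1s_1-r_1)$. Thus

$$0\ \le\ \ell_-\ell_+-\theta^2\ =\ r_0(2+2g+r_0)+4r_1\ \le\ 5\gamma\theta^2 .$$

This gives the last inequality in (3.4), as well as $0<\ell_-\le\frac13\cdot\frac{21}{16}\theta^2\le\frac12\theta^2$.

Finally, $\ell_+-4=2(g-1)+2r_0-\ell_-$, whence $|\ell_+-4|\le3\theta$. In particular, $\ell_+\le5$ and $\theta^2\le5\ell_-$. $\Box$

So, on a predictor piece, a polynomial must approximate a square root. This limits the growth of $\ell_-$. We use two classical facts on the interval $[0,1]$.

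- (Markov) A polynomial $P$ of degree at most $p$ satisfies $\max|P'|\le2p^2\max|P|$.
- (Chebyshev) If $F\in C^k[0,1]$ and $|F^{(k)}|\ge k!\,M$ everywhere, then $\max|F|\ge2\cdot4^{-k}M$. This follows by taking the divided difference of $F$ at the $k+1$ extremal points of the shifted Chebyshev polynomial.

**Lemma 2.** *Along a predictor piece on which $\theta\le\sqrt\gamma$, the value $\ln\ell_-$ increases by at most $9\ln(p+1)$. If $\Lambda:=32(3\gamma)^{1/(p+1)}\le1$, then it increases by at most $\Lambda$.*

**Proof:** Since $v_1$ does not vanish, $\ell_-$ and $\ell_+$ are affine in the parameter.

Parametrize the piece by $[0,1]$ and write $\ell_-(\alpha)=l\,(1+(Q-1)\alpha)$. For the first claim, we can assume $Q\ge8$. By (3.4),

$$\theta(0)\le\sqrt{5l},\qquad \theta\big(\tfrac7{Q-1}\big)\ge4\sqrt l,\qquad \max|\theta|\le\sqrt{5Ql}.$$

Hence

$$\tfrac15Q\sqrt l\ \le\ (4-\sqrt5)\sqrt l\,\tfrac{Q-1}7\ \le\ \max|\theta'|\ \le\ 2p^2\sqrt{5Ql}.$$

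Thus $Q\le500p^4\le(p+1)^9$.

Suppose that the second claim fails. Choose a part of the piece on which $\ln\ell_-$ increases by exactly $\Lambda$, and parametrize it by $[0,1]$. Put $k=p+1$ and $b_\pm=\ell_\pm'/\ell_\pm$. Since $\Lambda\ge32\sqrt{3\gamma}$, everywhere on $[0,1]$ we have

$$b_-\ge1-e^{-\Lambda}>\tfrac12\Lambda,\qquad |b_+|\le2\sqrt\gamma\le\tfrac1{12}\Lambda\le\tfrac16b_- .$$

Expanding $f(\alpha+\zeta)=f(\alpha)\sqrt{(1+b_-\zeta)(1+b_+\zeta)}$, we find

$$\frac{f^{(k)}}{k!}=f\sum_{j=0}^k\binom{1/2}{k-j}\binom{1/2}{j}b_-^{k-j}b_+^j .$$

Let $c_j=|\binom{1/2}j|$. Squaring the series $\sqrt{1-\zeta}=1-\sum_{j\ge1}c_j\zeta^j$ gives $\sum_{j=1}^{k-1}c_jc_{k-j}=2c_k$. Hence the terms with $j\ge1$ in the sum above contribute at most $(\frac26+\frac16)c_kb_-^k$ in absolute value. Also $c_k\ge2\cdot4^{-k}$, since $\frac124^kc_k$ is a Catalan number. Consequently,

$$\frac{|f^{(k)}|}{k!}\ \ge\ \tfrac12c_kb_-^k f\ >\ (\Lambda/8)^k\min f .$$

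Since $\theta^{(k)}=0$, Chebyshev's inequality yields

$$\max|f-\theta|\ >\ 2(\Lambda/32)^k\min f\ =\ 6\gamma\min f .$$

On the other hand, $\ell_-$ varies at most by the factor $e$, and $\ell_+$ at most by the factor $\frac{19}{13}$. Therefore $\max f\le2\min f$, and we contradict (3.4). $\Box$

**Theorem 1.** *Let $p\ge1$ and $\nu\ge16K$. Consider a $(p,K)$-trajectory for problem (3.1) that starts at the point (3.2), with any initial target, and reaches a duality gap of at most $\frac12$. Then the number of its predictor pieces is at least*

$$\frac1{500\ln(p+1)}\Big(\frac\nu K\Big)^{\frac1{p+1}}\ln\frac{K}{10\,\nu a^2}. \tag{3.6}$$

*If $\nu\ge3\cdot32^{p+1}K$, then $500\ln(p+1)$ can be replaced by $56$.*

**Proof:** We can assume $10a^2<\gamma$. At the start, $\theta=2a<\sqrt\gamma$. At the end, $\theta\ge|g-1|\ge\frac12$. Cut the trajectory at the first point where $\theta=\sqrt\gamma$.

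By (3.4), $\ell_-\le2a^2$ at the start and $\ell_-\ge\gamma/5$ at the cut. So $\ln\ell_-$ increases in total by at least $\ln\frac\gamma{10a^2}$, and it is constant on corrector pieces.

If $\Lambda\le1$, each predictor piece contributes at most $\Lambda\le56\gamma^{1/(p+1)}$. Otherwise, it contributes at most $9\ln(p+1)\le9\Lambda\ln(p+1)$. In both cases, the contribution does not exceed $500\gamma^{1/(p+1)}\ln(p+1)$. $\Box$

Under the assumptions of the theorem, for $\epsilon=\frac12$ we have $L=\ln\frac{2(1+\sigma)^2}{\nu\sigma}\le\ln\frac3{a^2}$. Therefore

$$\ln\frac K{10\,\nu a^2}\ \ge\ L-\ln(30\nu)\ \ge\ \tfrac12L\qquad\text{if }L\ge2\ln(30\nu). \tag{3.7}$$

By continuity, every such value of $L$ is attained for some $a$.

## 4 Derivatives of the greedy path

We return to an arbitrary problem (2.1) and an arbitrary starting point. All targets of $\mathcal M_p$ are multiples of $w^0$. For $\lambda\in\mathbb R$, define

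$$V=\|\bar v\|^2,\qquad t=\sigma e^\lambda,\qquad \tau=\frac{\bar v_0}{V+\nu t},\qquad w_\lambda=\tau w^0. \tag{4.1}$$

Then $\rho(w_\lambda)=\tau^2t$ and $\mu^*(w_\lambda)=e^{-\lambda}\mu^*(w^0)$. The method starts at $\lambda=0$ and stops at the latest when $\lambda\ge L$.

At the target $w_\lambda=(v_0,v)$, the natural unit for the step size is

$$h=\frac{\nu\rho(w_\lambda)}{v_0}=\frac{\nu t}{V+\nu t}\in(0,1].$$

Indeed, (4.1) gives

$$(1-h\eta)\,w_\lambda=w_{\lambda+\kappa(\eta)},\qquad \kappa(\eta)=\ln\Big(1+\frac\eta{1-h\eta}\Big)=\ln\frac{1+(1-h)\eta}{1-h\eta}. \tag{4.2}$$

The rescaled point $(\hat x,\hat s,\hat y)=u(w_\lambda)/\tau$ is the unique solution with $\hat x,\hat s>0$ of the system

$$A\hat x=b/\tau,\qquad \hat s+A^T\hat y=c/\tau,\qquad \hat x\hat s=\bar v^2+t\mathbf 1. \tag{4.3}$$

Let $\Phi$ be the family of the $2n$ analytic functions $\ln\hat x_i$ and $\ln\hat s_i$ of the variable $\lambda$. On long intervals, their average slopes are essentially bounded by one.

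**Lemma 3.** *For $\phi\in\Phi$ and all $\lambda,\lambda'$, we have $|\phi(\lambda')-\phi(\lambda)|\le|\lambda'-\lambda|+\ln(2\nu)$.*

**Proof:** In this proof, primes mark the objects related to $\lambda'$. Dividing the identity $\langle x-x',s-s'\rangle=0$ by $\tau\tau'$ and using (4.1), we get

$$\sum_{i=1}^n(\hat x_i\hat s_i'+\hat x_i'\hat s_i)=\frac\tau{\tau'}(V+nt)+\frac{\tau'}\tau(V+nt')\le2V+\nu(t+t').$$

The $i$th term on the left is at least $2\sqrt{\hat x_i\hat s_i\hat x'_i\hat s'_i}\ge2\bar v_i^2$. Hence it is at most $2\bar v_i^2+\nu(t+t')$. Dividing by $\hat x_i\hat s_i=\bar v_i^2+t$, we obtain

$$\frac{\hat s_i'}{\hat s_i}+\frac{\hat x_i'}{\hat x_i}\le\nu\Big(1+\frac{t'}t\Big)\le2\nu e^{|\lambda'-\lambda|}.$$

The same inequality holds with $\lambda$ and $\lambda'$ exchanged. $\Box$

For $p\ge2$, define

$$H_p(\lambda)=\max\Big\{2,\ \max_{\phi\in\Phi}\ \max_{1\le k\le p-1}|\phi^{(k)}(\lambda)|\Big\}.$$

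We need Milnor's theorem [9]: a subset of $\mathbb R^N$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{N-1}$ connected components.

**Lemma 4.** *The set $\{\lambda:\ H_p(\lambda)>2\}$ is a union of at most $4np\,(24pnm)^{m+2}$ intervals, each of length at most $2p\ln(2\nu)$.*

**Proof:** Fix $k\le p-1$ and $\phi\in\{\ln\hat x_i,\ln\hat s_i\}$. We bound the length and the number of the components of the set $\{|\phi^{(k)}|>2\}$.

Let this set contain a segment of length $kl$ with $l\ge2$. The $k$th finite difference of $\phi$ with step $l$ on this segment is at least $2l^k\ge2^kl$ in absolute value. It is a combination of first differences with total weight $2^{k-1}$. By Lemma 3, it is therefore at most $2^{k-1}(l+\ln(2\nu))$, and so $l\le\ln(2\nu)$. Thus every component has length at most $k\max\{2,\ln(2\nu)\}\le2p\ln(2\nu)$.

To count the components, regard $(t,\hat y)$ as independent variables. Both $1/\tau$ and $\hat s=c/\tau-A^T\hat y$ are affine in them. By (4.3), the path is described by the conditions $t>0$, $\hat s>0$, and

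$$G(t,\hat y):=A\,\frac{\bar v^2+t\mathbf 1}{\hat s}-\frac b\tau=0.$$

Let $P=\prod_j\hat s_j$. The entries of $PG$, $P^2\partial_tG$ and $P^2\partial_{\hat y}G$ are polynomials of degree at most $2n$. On the path, the matrix $\partial_{\hat y}G=A\,\mathrm{Diag}(\hat x/\hat s)A^T$ is positive definite. By Cramer's rule,

$$\frac{d}{d\lambda}(t,\hat y)=\frac YJ,\qquad J=\det(P^2\partial_{\hat y}G)>0,$$

where $\deg J\le2nm$ and $Y$ is a polynomial vector of degree at most $2nm+1$.

Put $Z=J\hat s_i(\bar v_i^2+t)$ and $D=2nm+2\le3nm$. Along the path, $\frac d{d\lambda}=Z^{-1}\mathcal D$, where the derivation $\mathcal D$ raises the degree of a polynomial by at most $D$. Further, $\phi'=U_1/Z$ for a polynomial $U_1$ of degree at most $D$. By induction,

$$\phi^{(k)}=\frac{U_k}{Z^{2k-1}},\qquad U_{k+1}=Z\,\mathcal DU_k-(2k-1)U_k\,\mathcal DZ,\qquad \deg U_k\le(2k-1)D.$$

Consider the system

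$$PG=0,\qquad U_k^2=4Z^{4k-2},\qquad \zeta\,tP=1$$

in the variables $(t,\hat y,\zeta)\in\mathbb R^{m+2}$. Its degrees are at most $12pnm$, so its solution set has at most $(24pnm)^{m+2}$ components. On each of them, the signs of $t$ and of all $\hat s_j$ are constant. The components with positive signs are mapped by $\lambda=\ln(t/\sigma)$ onto the set $\{|\phi^{(k)}|=2\}$.

Hence $\{|\phi^{(k)}|>2\}$ has at most $(24pnm)^{m+2}+1$ components. It remains to sum over $\phi$ and $k$. $\Box$

## 5 Size of the predictor step

Let $p\ge2$. Fix a point $z=(u,w)$ with $w=w_\lambda$ and $\delta(z)\le\beta$. By (2.8), $xs\ge\frac\rho2\mathbf 1$. We measure directions and right-hand sides by

$$\|\Delta\|_u^2=\frac1\rho\sum_{i=1}^n\Big[\frac{s_i}{x_i}(\Delta^x)_i^2+\frac{x_i}{s_i}(\Delta^s)_i^2\Big],\qquad |\Delta|_u=\max\Big\{\Big\|\frac{\Delta^x}x\Big\|_\infty,\Big\|\frac{\Delta^s}s\Big\|_\infty\Big\},\qquad \|d\|_u^*=\Big\|\frac d{\sqrt{\rho\,xs}}\Big\|.$$

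Since $\langle\Delta^x,\Delta^s\rangle=0$ in (2.6), we have $\|\Delta(d)\|_u=\|d\|_u^*$. For any directions $\Delta$ and $\Gamma$, the definitions give

$$\begin{gathered}|\Delta|_u\le\sqrt2\,\|\Delta\|_u,\qquad \|\Delta^x\Gamma^s\|\le\rho\,\|\Delta\|_u\|\Gamma\|_u,\\ \|\Delta^x\Gamma^s\|^*_u\le\min\{|\Delta|_u\|\Gamma\|_u,\ \|\Delta\|_u|\Gamma|_u\}.\end{gathered} \tag{5.1}$$

The last inequality is the source of the improvement. When the relative changes $|\cdot|_u$ are bounded, the directions of higher order pick up no further factors $\sqrt n$.

**Lemma 5.** *Let $B>0$, and let nonnegative numbers $\pi_1,\dots,\pi_N$ satisfy $\pi_k\le B^k+\sum_{j=1}^{k-1}\pi_j\pi_{k-j}$. Then $\pi_k\le(5B)^k$.*

**Proof:** The numbers $\pi_k$ are dominated by the coefficients of the power series $F$ with $F(0)=0$ and $F=\frac{B\zeta}{1-B\zeta}+F^2$. These coefficients are nonnegative, and $F=\frac12\big(1-\sqrt{1-4B\zeta/(1-B\zeta)}\big)$ equals $\frac12$ at $\zeta=\frac1{5B}$. $\Box$

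**Lemma 6.** *Put $D_k=h^k\Delta_k$ and $H=H_p(\lambda)$. Then, for $1\le k\le p$,*

$$\|D_k\|_u\le(30\sqrt\nu)^k\qquad\text{and}\qquad\|D_k\|_u\le\sqrt\nu\,(1620H)^k. \tag{5.2}$$

**Proof:** Recall that $hv_0=\nu\rho$ and $h\le1$. Therefore

$$h\|v^2\|_u^*\le h\|xs\|_u^*\le h\sqrt{v_0/\rho}\le\sqrt\nu,\qquad h\Big\|\frac{\|v\|^2}\nu\mathbf 1\Big\|^*_u\le\|\rho\mathbf 1\|_u^*\le\sqrt{2\nu}.$$

Hence $\|h^kT_k\|_u^*\le4\sqrt\nu$ for all $k\ge1$. By (2.7) and (5.1),

$$\|D_k\|_u\le4\sqrt\nu+\sum_{j=1}^{k-1}|D_j|_u\,\|D_{k-j}\|_u. \tag{5.3}$$

Lemma 5 with $\pi_k=\sqrt2\|D_k\|_u$ and $B=6\sqrt\nu$ gives the first bound in (5.2).

For the second bound, it suffices to prove that

$$|D_k|_u\le M^k,\qquad 1\le k\le p-1,\qquad M=540H. \tag{5.4}$$

Indeed, (5.3) then gives $\|D_k\|_u\le4\sqrt\nu\,(3M)^{k-1}$ by induction. We prove (5.4) in three steps.

*1. The exact path.* Write $u((1-h\eta)w)=\sum_{k\ge0}\eta^k\tilde D_k$, where $\tilde D_0=\tilde u=u(w)$. By (4.2), the ratio of any $x$- or $s$-coordinate of this curve to its value at $\eta=0$ has the form

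$$(1-h\eta)\exp\big(\phi(\lambda+\kappa(\eta))-\phi(\lambda)\big),\qquad\phi\in\Phi.$$

The Taylor coefficients of $\kappa$ are dominated in absolute value by those of $-\ln(1-\eta)$. Hence, up to order $p-1$, the coefficients of this ratio are dominated by those of $(1+\eta)\exp\frac{H\eta}{1-\eta}$. The latter function equals $1$ at $\eta=0$ and is at most $2$ at $\eta=\frac1{3H}$. Thus

$$|\tilde D_k|_{\tilde u}\le(3H)^k,\qquad1\le k\le p-1.$$

*2. Distance to the path.* Put $d=\tilde x\tilde s-xs$. By (2.8), $\|d\|\le\rho/2$. For $\zeta\in[0,1]$, let $u_\zeta\in\mathcal F_0$ be the point with the products $xs+\zeta d\ge\frac\rho2\mathbf 1$. Its derivative in $\zeta$ solves (2.6) at $u_\zeta$. Therefore $\|\dot u_\zeta\|_{u_\zeta}\le1/\sqrt2$ and $|\dot u_\zeta|_{u_\zeta}\le1$.

So the $x$- and $s$-coordinates of $u_\zeta$ differ from those of $u$ by factors in $[\frac13,3]$. It follows that

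$$\|u-\tilde u\|_u\le3,\qquad|\tilde D_k|_u\le B_0^k,\quad1\le k\le p-1,\qquad B_0=9H.$$

*3. Perturbation of the coefficients.* Put $D_0=u$, $E_k=D_k-\tilde D_k$, and $\varepsilon_k=\|E_k\|_u$. By (2.4), the products at the point $u((1-\alpha)w)$ are

$$(1-\alpha)^2v^2+\rho((1-\alpha)w)\mathbf 1=(1-\alpha)(\tilde x\tilde s-\alpha q)=T(\alpha)+(1-\alpha)d. \tag{5.5}$$

By (2.7), $\sum_{j=0}^kD_j^xD_{k-j}^s=h^kT_k$. Subtract from this equation the coefficient of $\eta^k$ in (5.5), taken with $\alpha=h\eta$. For $k\ge1$, we get

$$sE_k^x+xE_k^s=d_k-\sum_{j=0}^{k-1}\big(E_j^x\tilde D_{k-j}^s+\tilde D_{k-j}^xE_j^s\big)-\sum_{j=1}^{k-1}E_j^xE_{k-j}^s,$$

where $d_1=hd$ and $d_k=0$ for $k\ge2$. The direction $E_k$ also satisfies the two homogeneous equations in (2.6). Since $\|d_k\|_u^*\le1$ and $\varepsilon_0\le3$, inequalities (5.1) give, for $k\le p-1$,

$$\varepsilon_k\le1+6B_0^k+2\sum_{j=1}^{k-1}\varepsilon_jB_0^{k-j}+\sqrt2\sum_{j=1}^{k-1}\varepsilon_j\varepsilon_{k-j}.$$

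Hence the numbers $\pi_k=\sqrt2(\varepsilon_k+B_0^k)$ satisfy the assumption of Lemma 5 with $B=12B_0$. We conclude that

$$|D_k|_u\le B_0^k+\sqrt2\,\varepsilon_k\le\pi_k\le(60B_0)^k,$$

which is (5.4). $\Box$

**Lemma 7.** *For $p\ge2$, a predictor step of $\mathcal M_p$ from the target $w_\lambda$ either finds an optimal solution or increases $\lambda$ by at least*

$$R\cdot\max\Big\{\frac{10^{-3}}{\sqrt\nu},\ \frac{10^{-5}}{H_p(\lambda)\,\nu^{1/(p+1)}}\Big\}.$$

**Proof:** The products on the curve (2.7) equal $T(\alpha)+S(\alpha)$, where

$$S(\alpha)=\sum_{i,j\le p,\ i+j>p}\alpha^{i+j}\Delta_i^x\Delta_j^s.$$

The components of $S(\alpha)$ sum to zero, and so do those of $r-\rho\mathbf 1$ at any point. Together with (5.5), this gives

$$r(z(\alpha))-\rho((1-\alpha)w)\mathbf 1=(1-\alpha)\big(r(z)-\rho\mathbf 1\big)+\big(0,S(\alpha)\big). \tag{5.6}$$

For $p=2$, this is the representation found in [14, Section 6].

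Suppose that $\|D_k\|_u\le BM^k$ for all $k\le p$, with some $B,M\ge1$. Let $\alpha=h\eta$, where

$$0\le\eta\le\bar\eta:=\frac R{16M}B^{-2/(p+1)}.$$

By (5.1),

$$\|S(\alpha)\|\le\rho B^2\sum_{k>p}(k-1)(M\eta)^k\le2\rho B^2(2M\eta)^{p+1}\le2\rho\Big(\frac R8\Big)^{p+1}<\frac R2(1-\alpha)\rho.$$

In view of (2.8), the norm of the vector (5.6) is less than $R(1-\alpha)\rho\le R\,\rho((1-\alpha)w)$. So all residuals stay positive, and by continuity the curve stays strictly feasible. By (2.9), $\Psi(z(\alpha))<A_\psi$.

Thus the step size exceeds $h\bar\eta$. By (4.2), $\lambda$ increases by at least $\ln(1+\bar\eta)\ge\bar\eta/2$. Lemma 6 allows us to take $(B,M)=(1,30\sqrt\nu)$ or $(B,M)=(\sqrt\nu,1620H_p(\lambda))$. $\Box$

## 6 Global complexity

**Theorem 2.** *Let $p\ge2$. For every problem (2.1) and every $u^0\in\mathcal F_0$, the number of predictor steps of $\mathcal M_p$ is at most*

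$$\min\Big\{1+\frac{10^3}R\sqrt\nu\,L,\quad\frac{2\cdot10^5}R\,\nu^{\frac1{p+1}}L+\frac1R(pn)^{Cm}\Big\},$$

*where $C$ is an absolute constant.*

**Proof:** Every predictor step starts at some $\lambda\in[0,L)$. Hence the first bound follows from Lemma 7.

By the same lemma, at most $1+2\cdot10^5R^{-1}\nu^{1/(p+1)}L$ steps start at points with $H_p(\lambda)=2$. All other steps start in the intervals of Lemma 4. There are at most $4np(24pnm)^{m+2}$ such intervals, and at most $1+2\cdot10^3R^{-1}p\sqrt\nu\ln(2\nu)$ steps start in each of them. Since $m\le n$, this gives the second bound. $\Box$

For the example of Section 3, there are no exceptional intervals to pay for.

**Theorem 3.** *For every $p\ge2$, there is a constant $C_p$, depending only on $p$, such that $\mathcal M_p$ makes at most $1+C_pR^{-1}\nu^{1/(p+1)}L$ predictor steps on problem (3.1), started at the point (3.2).*

**Proof:** By Lemma 7, it suffices to bound $H_p(\lambda)$ by a function of $p$ alone.

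In this example, $\bar v_j=0$ for $j\ge2$. So on the path $x_2=\dots=x_n$ and $\xi y=(n-1)\rho$. Denote $\phi_i=\ln\hat x_i$ and $\chi=t/(V+t)\le h$. Differentiating in $\lambda$, we get

$$(\ln\hat s_1)'=\chi-\phi_1',\qquad(\ln\hat s_2)'=1-\phi_2',$$

$$(\ln\tau)'=-h,\qquad(\ln h)'=1-h,\qquad(\ln\chi)'=1-\chi .$$

The linear equations in (4.3) give $x_1\phi_1'-\xi\phi_2'=h$ and $s_1(\chi-\phi_1')+y(1-\phi_2')=h$. With $W=y+\xi s_1/x_1$, their solution is

$$\phi_2'=\frac yW-\frac hW+\frac{\chi s_1}W-\frac{hs_1}{x_1W},\qquad\phi_1'=\frac h{x_1}+\Big(1-\frac1{x_1}\Big)\phi_2'.$$

Since $v_0>g>\xi$ and $\nu\le3(n-1)$, we have $h=\nu\rho/v_0\le3y\le3W$. Also $s_1<1<x_1$. Therefore the seven functions

$$h,\quad\chi,\quad\frac1{x_1},\quad\frac yW,\quad\frac hW,\quad\frac{\chi s_1}W,\quad\frac{hs_1}{x_1W} \tag{6.1}$$

take values in $[0,3]$.

By the formulas above, the logarithmic derivatives of $h,\chi,x_1,s_1,\xi,y$ are polynomials in the functions (6.1), with coefficients independent of $n$ and $a$. The same is true for

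$$(\ln W)'=\frac yW(\ln y)'+\Big(1-\frac yW\Big)\Big(\ln\frac{\xi s_1}{x_1}\Big)'.$$

Hence the derivative of each function (6.1) is again such a polynomial. By induction, so is $\phi^{(k)}$ for every $\phi\in\Phi$ and $k\ge1$. Thus $|\phi^{(k)}|$ is bounded by a function of $k$. $\Box$

Let $N_p(n,L)$ be the largest number of predictor steps of $\mathcal M_p$ over all problems with $n$ variables, all starting points, and all accuracies for which the quantity (1.1) equals $L$.

**Corollary 1.** *Fix $R\in(0,1)$ and $p\ge1$, and let $\nu\ge32(A_\psi+1)$. The following statements hold with constants depending only on $p$ and $R$.*

1. *For problem (3.1) with the starting point (3.2), $\epsilon=\frac12$, and $L\ge2\ln(30\nu)$, the method $\mathcal M_p$ makes $\Theta(n^{1/(p+1)}L)$ predictor steps.*
2. *Both the lower and the upper limit of $N_p(n,L)/L$ as $L\to\infty$ are $\Theta(n^{1/(p+1)})$.*

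**Proof:** The lower bounds follow from Theorem 1 with $K=2A_\psi+2$ and from (3.7). For $p\ge2$, the upper bounds are Theorems 3 and 2. For $p=1$, they are proved in [14, Section 5]. $\Box$

In particular, on the example, the second-order method of [14] is faster than the first-order one by a factor of order $n^{1/6}$. Within the class of Definition 1 with the same $p$ and $K$, no other choice of directions or targets gains more than a further constant factor.

## 7 Finite termination and curved targets

The termination tests of [14, Section 7] take as a trial basis the indices of the $m$ largest components of $x$, $1/s$, or $x/s$. A test succeeds if the corresponding basic solution is primal and dual feasible. For problem (3.1) as written, the first test succeeds at once. A change of scale defeats all three.

**Theorem 4.** *Let $K=2A_\psi+2$ and $\nu\ge16K$. Rewrite (3.1) and (3.2) in the variable $x_1'=\frac\sigma2x_1$. Apply $\mathcal M_p$ to the new problem, performing all three tests at every iterate. Then the number of predictor steps made before a test succeeds or the gap is halved is at least (3.6).*

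**Proof:** The method is invariant under this scaling, with $s_1'=\frac2\sigma s_1$. The proof of Theorem 1 counts only the pieces up to the first point with $\theta=\sqrt\gamma$. So it suffices to show that the tests fail on this part of the trajectory.

There $\tau(1+\sigma)=v_0>g\ge\frac34$. Hence $\tau\ge\frac12$ and $\rho\ge\tau\sigma\ge\frac\sigma2$. Since $y\le\frac14$, inequality (3.5) gives $\xi\ge\nu\sigma$. Thus, for some $j\ge2$,

$$x_j>\sigma>\tfrac\sigma2(1+\xi)=x_1',\qquad s_j=y<s_1'.$$

Therefore each test selects an index different from $1$. The corresponding basic variable equals $-1$, and the test fails. $\Box$

For the rescaled problem, the logarithmic factor in the finite termination bound [14, Corollary 2] equals $\ln(2(1+\sigma)^2/\sigma^2)$. In the range (3.7), it is at most $3L$. So the factor $\sqrt n$ in that bound cannot be replaced by $o(n^{1/3})$ for the second-order method either.

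**Remark 1.** The assumption that the target is affine on each piece cannot be dropped from Theorem 1. For $a\le\zeta\le n^{-1/2}$, put

$$y=\zeta,\qquad x_j=\frac\zeta{n-1},\quad v_j=0\quad(j\ge2),\qquad v_1=1-\frac{n\zeta^2}{2(n-1)},\qquad v_0=1+\frac{\zeta^2}{n-1}.$$

Then $r_0=r_j=\frac{\zeta^2}{n-1}$ for $j\ge2$, and $r_1=r_0\big(1-\frac{n^2\zeta^2}{4(n-1)}\big)\in[\frac12r_0,r_0]$. Hence $\Psi\le\ln2$ on this arc, and its endpoint does not depend on $a$. This is the square-root reparametrization of [16], applied at the beginning of the path.

**Remark 2.** The example is easy for a separate centering stage. At the point (3.2), the Newton direction $\Delta(\frac1n\mathbf 1-xs)$ preserves the gap and the symmetry of $x_2,\dots,x_n$. It therefore points along the line $\xi=y$, which meets the central path at $y^2=\frac{n-1}n$. One Newton step with exact minimization of the barrier centers the point, whatever the value of $a$. On this problem, the bound (3.6) is thus a cost of replacing the centering stage by parabolic target-following.
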